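\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\renewcommand{\epsilon}{\varepsilon}

\title{The Optimal Trade-Off Between\\ Resource Budgets And Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial online learning with full feedback when the learner selects $B$ of $N$ arms per round, pays only for the cheapest of them, and is compared with the best single arm. Falck and Orton (2022) bounded the regret of their algorithm FPML by $\mathcal{O}(T^{\frac{1}{B+1}}\ln(N)^{\frac{B}{B+1}})$, and later work showed that $\mathcal{O}(\ln N)$ is achievable with $B=2$. We determine the long-horizon minimax regret up to an \emph{additive} constant for all $2\le B<N$. It lies between $\ln(N/3)/\eta_B-1$ and $\ln(N)/\eta_B$, where $\eta_B\sim\ln B$ is the positive root of $e^\eta-1=B\eta$. With noise parameter $\eta_B$, FPML itself comes within $5/3$ of this value. Next, we show that for $N\le B(B-1)$ the minimax regret is \emph{exactly} $1-B/N$ at every horizon. Finally, for all $N$, $B$ and $T$ we show that it has order $(1-B/N)\min\{T,\ln N/\ln B\}$, and we give a formula which is asymptotically exact whenever this quantity grows.
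\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner faces a set $\cA$ of $N$ arms for $T$ rounds. In round $t$ it commits to an arm, and is then shown a cost function $c_t:\cA\to[0,1]$ which an adversary fixed beforehand. Its \emph{regret} is the amount by which its total cost exceeds that of the best arm. The best possible guarantee grows like $\sqrt{T\ln N}$.

\citet{FO22} asked what a larger budget buys. Their learner commits to a set $S_t\subseteq\cA$ of $B$ arms and pays $c_t(S_t):=\min_{a\in S_t}c_t(a)$, as happens when several solvers are run on one instance or a packet is sent along several routes. The benchmark is still a single arm. For a randomized algorithm \textbf{ALG}, which may know $T$, write
\[
R_T^*(\textbf{ALG}):=\sup_{c_1,\dots,c_T}\E\left[\sum_{t=1}^Tc_t(S_t)-\min_{a\in\cA}\sum_{t=1}^Tc_t(a)\right],
\qquad
V_T(N,B):=\inf_{\textbf{ALG}}R_T^*(\textbf{ALG}).
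\]
Appending a constant cost function to a sequence leaves its regret unchanged, so $V_T$ is nondecreasing in $T$. We denote its limit by $V_\infty(N,B)$. Throughout the paper $2\le B<N$.

The main theorem of \citet{FO22} is that \emph{Follow the Perturbed Multiple Leaders} (\textbf{FPML}) has regret at most $2T^{\frac1{B+1}}(1+\ln N)^{\frac B{B+1}}$. They also proved a lower bound of $\Omega(4^{-B}\ln(N/B))$ and posed the problem of narrowing the gap. \citet{BGIKM23} removed the dependence on $T$ by showing that two arms suffice for regret $\mathcal O(\ln N)$. This leaves the dependence on the budget, where the two sides are exponentially far apart. How much is each further arm worth?

\subsection{Contributions}

\paragraph{Theoretical results:} Let $\eta_B$ be the positive solution of
\begin{equation}\label{eq:eta}
e^{\eta}-1=B\eta,
\end{equation}
and let $H_N:=\sum_{i=1}^N1/i$. Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) is that for all $N$ and $B$,
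\[
\frac{\ln(N/3)}{\eta_B}-1\;\le\;V_\infty(N,B)\;\le\;\frac{H_N-1}{\eta_B}\;\le\;\frac{\ln N}{\eta_B}.
\]
The first and third expressions differ by less than $5/3$. The upper bound is achieved by \textbf{FPML} with no change other than the choice of its noise parameter. It requires no knowledge of $T$ and also holds against adaptive adversaries.

An additive constant matters when the regret is itself bounded, and in Section \ref{sec:exact} we remove it for large budgets. If $N\le B(B-1)$, then $V_T(N,B)=1-B/N$ for every $T$, so the adversary can gain no more from the whole game than from its first round. This fails for long horizons once $N\ge3B^2$.

Section \ref{sec:horizon} treats arbitrary horizons. We show that
\[
V_T(N,B)=\Theta\left(\Big(1-\frac BN\Big)\min\Big\{T,\frac{\ln N}{\ln B}\Big\}\right)
\]
with absolute constants, and we give a two-variable min-max formula which matches $V_T$ up to a logarithmic lower-order term. Section \ref{sec:applications} records the consequences for Online Submodular Function Maximization and Linear Programming.

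\paragraph{Techniques:} The analysis of \citet{FO22} charges for the rounds in which all $B$ leaders are overtaken, and takes no credit for rounds in which the chosen set beats the best arm. We keep this credit by comparing the learner's reward with the increase of a potential. After a change of variables, the comparison reduces to Jensen's inequality and a bound on uniform order statistics. For the lower bound, the adversary rewards one random arm per round and stops at a suitable time. Adding a collision term to the log-sum-exp potential gives a submartingale, which is why only an additive constant is lost. The exact result keeps the vector of regrets inside a convex set, using determinantal sampling to choose the arms.

\subsection{Relation to prior work}

The closest results are the following. \citet{BGIKM23} obtain regret $\mathcal O(\ln N)$ from two independent samples of a stable algorithm with a constant learning rate. The idea that the advantage of the better sample can pay for the whole stability term is theirs. \citet{DGLR26} allow pairwise comparisons in only some of the rounds and determine the order of the regret; with a comparison in every round their bound is again $\mathcal O(\ln N)$. \citet{Guan26} shows that when only the selected arms are observed, the minimax regret has order $(1-B/N)\min\{T,N/B\}$. This upper bound, whose constant is $256$, also applies to our setting. That paper also notes that the one-round value is $1-B/N$.

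One can merge the arms into blocks of size $\lfloor B/2\rfloor$, as Guan does, and run a two-arm algorithm on the blocks. Combining the results above in this way gives
\[
V_T(N,B)=\mathcal O\big((1-B/N)\min\{T,\ln(2N/B)\}\big),
\]
which is the best bound we know how to extract from earlier work. For long horizons it is too large by a factor of order $\ln\min\{B,2N/B\}$. For example, at $N=B(B-1)$ it has order $\ln N$, whereas the true value is below $1$. We are not aware of an earlier determination of the leading constant for any $B\ge2$. A related benefit of a larger budget appears in list online classification \citep{MSTY23}.

Several of our tools are borrowed. The potential we use for Follow the Perturbed Leader \citep{KV05} is the smoothed maximum studied by \citet{ALST14}. Horizon-free regret from a one-step potential inequality, and lower bounds from large deviations of random experts, both appear in the theory of mixable games \citep{Vovk98}. Random adversaries which make all algorithms perform equally well are used by \citet{AWY08} and \citet{GPS16}. Other sources are credited where they are used.

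\section{Follow the Perturbed Multiple Leaders is nearly optimal}\label{sec:fpml}

It is convenient to work with rewards. Let $r_t:=1-c_t$, $r_t(S):=\max_{a\in S}r_t(a)$ and $G_t:=\sum_{s\le t}r_s$, so that the regret equals $\max_aG_T(a)-\sum_tr_t(S_t)$. We write $\one_A$ for the indicator vector of $A\subseteq\cA$.

The function $(e^\eta-1)/\eta=\int_0^1e^{\eta s}\,ds$ increases from $1$ to $\infty$ and lies between $e^{\eta/2}$ and $e^\eta$. Hence $\eta_B$ is well defined and, since $e^{5/4}<7/2$,
\begin{equation}\label{eq:etabounds}
\ln B\le\eta_B\le2\ln B,\qquad \eta_B\ge\eta_2>5/4 .
\end{equation}

\subsection{A sharp upper bound}

Algorithm \ref{alg:fpml} is the algorithm of \citet{FO22}, written in terms of rewards.

\begin{algorithm}[ht]
\caption{\textbf{FPML}$(B,\epsilon)$}\label{alg:fpml}
\begin{algorithmic}
\State Set $G_0\gets0$.
\For{round $t=1,\dots,T$}
\State 1. Draw fresh independent exponential variables $(p_t(a))_{a\in\cA}$ with mean $1/\epsilon$.
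\State 2. Play the set $S_t$ of the $B$ arms for which $G_{t-1}(a)+p_t(a)$ is largest.
\State 3. Observe $r_t$ and set $G_t\gets G_{t-1}+r_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $0<\epsilon\le\eta_B$ and every $T$,
\[
R_T^*(\textbf{\textup{FPML}}(B,\epsilon))\le\frac{H_N-1}{\epsilon}.
\]
The same bound on the expected regret holds if $c_t$ may depend on $S_1,\dots,S_{t-1}$. In particular, $\epsilon=\eta_B$ gives regret at most $\ln(N)/\eta_B$.
\end{theorem}

We will show that in each round the expected reward is at least the increase in
\[
\Phi_\epsilon(G):=\E\Big[\max_{a\in\cA}\big(G(a)+p(a)\big)\Big],
\]
where $p$ has the law of $p_t$. There are three steps, all proved in Appendix \ref{app:fpml}. The first reduces the claim to rewards in $\{0,1\}$.

\begin{lemma}\label{lem:layers}
Let $\Phi:\mathbb R^\cA\to\mathbb R$ be convex, let $G\in\mathbb R^\cA$ and $\gamma\ge0$, and let $S$ be a random nonempty set of arms. Suppose that $\Phi(G+\one_A)-\Phi(G)\le\P[S\cap A\ne\emptyset]+\gamma$ for all $A\subseteq\cA$. Then $\Phi(G+r)-\Phi(G)\le\E[r(S)]+\gamma$ for all $r\in[0,1]^\cA$.
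\end{lemma}

Next, the variables $\exp(-\epsilon(G(a)+p(a)))$ are independent and uniform on intervals starting at $0$, and \textbf{FPML} selects the $B$ smallest. This is the rule known as priority sampling \citep{DLT07}. The second step measures the gap between the first and the $B$th of such variables, by a conditioning argument like that of \citet{FO22}.

\begin{lemma}\label{lem:order}
Let $U_1,\dots,U_m$ be independent, with $m\ge B$ and $U_i$ uniform on $(0,b_i)$. Let $Y_1\le\dots\le Y_m$ be their order statistics. Then $\E[Y_1\mid Y_B]\le Y_B/B$.
\end{lemma}

Now suppose that the arms in $A$ are rewarded, and take the order statistics over the remaining arms. The learner scores if some arm of $A$ lies below $Y_B$. The increase in the potential is the probability that some arm of $A$ lies below $e^{\epsilon s}Y_1$, for $s$ uniform on $[0,1]$. The mean of $e^{\epsilon s}$ is $(e^\epsilon-1)/\epsilon$, so Lemma \ref{lem:order} leads to equation \eqref{eq:eta}. The third step makes this comparison precise.

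\begin{lemma}\label{lem:step}
Let $0<\epsilon\le\eta_B$ and $G\in\mathbb R^\cA$, and let $S$ consist of the $B$ largest coordinates of $G+p$. Then for every $A\subseteq\cA$,
\[
\Phi_\epsilon(G+\one_A)-\Phi_\epsilon(G)\le\P[S\cap A\ne\emptyset].
\]
\end{lemma}

\paragraph{Comments on the parameter:} For $B=2,3,4,10$ the coefficient $1/\eta_B$ of $\ln N$ is about $0.796$, $0.525$, $0.428$ and $0.277$. For large budgets, $\eta_B=\ln B+\ln\ln B+o(1)$. By \eqref{eq:etabounds} we always have $\eta_B>1$. The original guarantee is vacuous for $\epsilon\ge1$, because it multiplies the learner's cost by $1-\epsilon^B$.

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
We have $V_\infty(N,B)\ge\ln(N/3)/\eta_B-1$. Consequently,
\[
\sup_TR_T^*(\textbf{\textup{FPML}}(B,\eta_B))\le V_\infty(N,B)+1+\frac5{6\eta_B}<V_\infty(N,B)+\frac53 .
\]
\end{theorem}

Our adversary rewards a single uniformly random arm in each round. Every algorithm then earns $B/N$ per round, and the only decision left is when to stop.

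\begin{lemma}\label{lem:stop}
Let $a_1,a_2,\dots$ be independent uniform arms, and let $G_t(a):=|\{s\le t:a_s=a\}|$. Let $\tau$ be a stopping time for this sequence with $\E[\tau]<\infty$. Then
\[
V_\infty(N,B)\ge\E\Big[\max_aG_\tau(a)\Big]-\frac BN\,\E[\tau].
\]
If $\tau\le T$ always, then the same bound holds for $V_T(N,B)$. In particular $V_T(N,B)\ge1-B/N$ for all $T\ge1$.
\end{lemma}

To choose $\tau$, put $\lambda:=e^{\eta_B}-1=B\eta_B$, and for $G\in\mathbb R^\cA$ define
\[
w_a:=e^{\eta_BG(a)},\qquad W:=\sum_aw_a,\qquad q_a:=\frac{w_a}W,\qquad
\Psi(G):=\ln W-2\ln\Big(1-\sum_aq_a^2\Big).
\]
To first order, $\ln(W)/\eta_B$ grows at rate $B/N$, as the learner's reward does. Concavity of the logarithm makes it fall slightly short in each round. The second term of $\Psi$ makes up the shortfall as long as no arm is heavy.

\begin{lemma}\label{lem:drift}
If $\max_aq_a\le\frac1{3\lambda}$, then $\sum_{a\in\cA}\big(\Psi(G+\one_{\{a\}})-\Psi(G)\big)\ge\lambda$.
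\end{lemma}

The adversary stops as soon as the hypothesis of Lemma \ref{lem:drift} fails. At that moment one arm carries so much weight that $\max_aG(a)$ is within a constant of $\Psi(G)/\eta_B$, and Theorem \ref{thm:lower} follows by optional stopping.

\section{Exact regret bounds for large budgets}\label{sec:exact}

The bound $V_T\ge1-B/N$ uses a single round. It turns out to be the exact answer once the budget is about $\sqrt N$.

\begin{theorem}\label{thm:exact}
If $N\le B(B-1)$, then $V_T(N,B)=1-B/N$ for every $T\ge1$. If $N\ge3B^2$, then $V_T(N,B)\ge1-B/N+1/10$ for every $T>N$.
\end{theorem}

The second statement is a birthday bound: the adversary waits until some arm has been rewarded twice. The first needs a different algorithm, which has two ingredients. One is a way of sampling $B$ arms with prescribed marginals which meets every set at least as often as sampling with replacement does. Determinantal sampling designs \citep{LM19} provide this.

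\begin{lemma}\label{lem:sample}
Let $x\in[0,1]^\cA$ satisfy $\sum_ax_a=B$. There is a random set $S$ of $B$ arms such that $\P[a\in S]=x_a$ for all $a$, and for all $A\subseteq\cA$,
\[
\P[S\cap A=\emptyset]\le\Big(1-\frac1B\sum_{a\in A}x_a\Big)^B.
\]
\end{lemma}

The other is a set of safe regret vectors, in the spirit of approachability and regret matching \citep{Bla56,HM00}. Let $\theta:=B/N$ and
\[
\phi(y):=\begin{cases}\theta e^y&y\le0,\\ \theta+y&y\ge0,\end{cases}
\qquad
\cK:=\Big\{z\in\mathbb R^\cA:\ \max_az(a)\le1-\theta,\ \ \sum_a\phi(z(a))\le B\Big\}.
\]
The function $\phi$ is positive, increasing and convex, with $\phi(1-\theta)=1$. So $\cK$ is convex and contains $0$, and step 1 of Algorithm \ref{alg:drm} is possible whenever $z_{t-1}\in\cK$.

\begin{algorithm}[ht]
\caption{Determinantal Regret Matching}\label{alg:drm}
\begin{algorithmic}
\Require $B<N\le B(B-1)$.
\State Set $z_0\gets0$.
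\For{round $t=1,\dots,T$}
\State 1. Choose $x$ with $\phi(z_{t-1}(a))\le x_a\le1$ for all $a$ and $\sum_ax_a=B$.
\State 2. Play $S_t\sim d_t$, where $d_t$ is the distribution given by Lemma \ref{lem:sample} for $x$.
\State 3. Observe $r_t$ and set $z_t(a)\gets z_{t-1}(a)+r_t(a)-\E_{S\sim d_t}[r_t(S)]$ for all $a$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:invariant}
In Algorithm \ref{alg:drm}, if $z_{t-1}\in\cK$, then $z_t\in\cK$ for every $r_t\in[0,1]^\cA$.
\end{lemma}

Since $z_T(a)$ is the expected regret against arm $a$, this gives the upper bound in Theorem \ref{thm:exact}.

\section{Regret bounds for every horizon}\label{sec:horizon}

The adversary of Theorem \ref{thm:lower} may need many rounds. We now let $T\ge1$ be arbitrary and put
\[
L:=\min\Big\{T,\frac{\ln N}{\ln B}\Big\}\ge1 .
\]
The order of the minimax regret follows from the previous sections and a $2B$-ary version of the halving adversary of \citet{FO22}.

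\begin{proposition}\label{prop:order}
We have $\frac18\left(1-\frac BN\right)L\le V_T(N,B)\le3\left(1-\frac BN\right)L$.
\end{proposition}

The leading constant depends on how $T$ compares with $\ln N$. To describe it, define
\[
f_\eta(\delta):=\frac1\eta\ln\big(1+(e^\eta-1)\delta\big)-1+(1-\delta)^B,
\qquad
\overline V_T(N,B):=\inf_{\eta>0}\Big\{\frac{\ln N}\eta+T\max_{\delta\in[0,1]}f_\eta(\delta)\Big\}.
\]

\begin{theorem}\label{thm:horizon}
For all $N$, $B$ and $T$,
\[
\overline V_T(N,B)-\max\{200,\ 2+6\ln(10L)\}\le V_T(N,B)\le\overline V_T(N,B).
\]
In particular, $V_T/\overline V_T\to1$ along any sequence of parameters for which $L\to\infty$.
\end{theorem}

The upper bound comes from drawing $B$ independent arms from \textbf{Hedge} \citep{FS97}. For the lower bound, all rewards are independent Bernoulli$(\delta)$ variables, with $\delta$ read off from the formula. Thus i.i.d.\ Bernoulli costs are asymptotically a worst case, as they are for $B=1$, provided that the bias is tuned to $N$, $B$ and $T$.

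\paragraph{Comment on the bound:} The quantity $\max_\delta f_\eta(\delta)$ is nondecreasing in $\eta$ by the power mean inequality, and Appendix \ref{app:horizon} shows that it is zero at $\eta_B$ and positive beyond it. So for fixed $B$, we have $V_T=(1+o(1))\ln(N)/\eta_B$ as soon as $N\to\infty$ and $T/\ln N\to\infty$.

\section{Connections to other problems}\label{sec:applications}

\citet{FO22} use \textbf{FPML} as a subroutine in two problems, and Theorem \ref{thm:upper} strengthens both guarantees. The reductions are those of \citet{SG08} and \citet{AHK12}, as adapted by Falck and Orton. The algorithm of \citet{BGIKM23} would give the same dependence on the horizon and the accuracy; the factor $1/\eta_B$ is what Theorem \ref{thm:upper} adds.

\subsection{Online Submodular Function Maximization}

A \emph{schedule} is a finite, possibly empty, sequence of arms, and $\oplus$ denotes concatenation. A \emph{job} is a map $f$ from schedules to $[0,1]$ such that, for all schedules $S_1,S_2,S_3$ and arms $a$,
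\begin{gather*}
f(S_1\oplus S_2\oplus S_3)\ge f(S_1\oplus S_3),\\
f(S_1\oplus S_2\oplus\langle a\rangle)-f(S_1\oplus S_2)\le f(S_1\oplus\langle a\rangle)-f(S_1).
\end{gather*}
Jobs $f_1,\dots,f_T$ are fixed in advance, and $f_t$ is revealed after the learner has chosen its schedule for round $t$. Let $\mathrm{OPT}(B')$ be the largest total value of a fixed schedule of length $B'$.

The algorithm \textbf{OG\textsubscript{hybrid}} of \citet{FO22} runs $K$ independent copies of \textbf{FPML} with budget $\tilde B$ and plays the concatenation of their choices. Starting from the empty schedule $P_{t,0}$, it gives copy $i$ the rewards $r_{t,i}(a):=f_t(P_{t,i-1}\oplus\langle a\rangle)-f_t(P_{t,i-1})$. It forms $P_{t,i}$ by appending to $P_{t,i-1}$ the best of that copy's arms under $r_{t,i}$.

\begin{proposition}\label{prop:osfm}
Let $2\le\tilde B<N$ and $\epsilon=\eta_{\tilde B}$. The expected total value of \textbf{\textup{OG\textsubscript{hybrid}}} is at least
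\[
(1-e^{-K/B'})\,\mathrm{OPT}(B')-\frac{B'\ln N}{\eta_{\tilde B}}.
\]
\end{proposition}

For $T\ge2$, a budget of $2\lceil B'\ln T\rceil$ therefore gives regret at most $1+0.8B'\ln N$ against $\mathrm{OPT}(B')$. The original guarantee was regret $\mathcal O(B'\ln T\ln N)$ with budget $B'\lceil\ln T\rceil^2$.

\subsection{Linear Programming}

Let $P$ be a convex set, and consider $n>B$ constraints $M_ix\ge b_i$. Given a distribution $d$ over sets of $B$ constraints, a $(\rho,B)$-\emph{bounded oracle} either returns $x\in P$ with
\[
\E_{S\sim d}\Big[\min_{i\in S}(M_ix-b_i)\Big]\ge0\qquad\text{and}\qquad\max_i|M_ix-b_i|\le\rho,
\]
or correctly reports that no $x\in P$ satisfies the first inequality. As in \citet{FO22}, we assume that the exact distribution of \textbf{FPML} can be passed to the oracle.

\begin{proposition}\label{prop:lp}
For $\rho,\zeta>0$, at most $\lceil2\rho\ln(n)/(\eta_B\zeta)\rceil$ oracle calls suffice either to find $x\in P$ with $M_ix\ge b_i-\zeta$ for all $i$, or to show that the constraints have no solution in $P$.
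\end{proposition}

The original bound was $(4\rho/\zeta)^{\frac{B+1}B}(1+\ln n)$ calls.

\section{Conclusion}

With $B$ arms per round, the long-horizon minimax regret against the best single arm is $\ln(N)/\eta_B$ up to an absolute additive constant, and \textbf{FPML} achieves it. This closes the gap between the upper and lower bounds of \citet{FO22}.

Three questions remain open. (a) \textbf{The constant term:} For fixed $B$, does $V_\infty(N,B)-\ln(N)/\eta_B$ converge as $N\to\infty$? (b) \textbf{The one-round regime:} Where between $B(B-1)$ and $3B^2$ does the identity $V_\infty=1-B/N$ stop holding? (c) \textbf{Partial feedback:} \citet{Guan26} determines the order of the regret with semi-bandit feedback. What is the leading constant?

\appendix

\section{Section 2: Follow the Perturbed Multiple Leaders is nearly optimal}\label{app:fpml}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:layers}}]
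Let $A_s:=\{a:r(a)>s\}$. Then
\begin{equation}\label{eq:layers}
r=\int_0^1\one_{A_s}\,ds,\qquad \E[r(S)]=\int_0^1\P[S\cap A_s\ne\emptyset]\,ds .
\end{equation}
Convexity gives $\Phi(G+r)\le\int_0^1\Phi(G+\one_{A_s})\,ds$. Apply the hypothesis to each $A_s$ and integrate.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:order}}]
Condition on the set $J$ of indices of the $B-1$ smallest variables, and on the values $(U_i)_{i\notin J}$. These determine $v:=Y_B=\min_{i\notin J}U_i$. The conditional density of $(U_j)_{j\in J}$ is proportional to $\prod_{j\in J}\one[0<u_j<\min\{b_j,v\}]$. So these variables are conditionally independent, and each is stochastically dominated by a uniform variable on $(0,v)$. The conditional mean of their minimum $Y_1$ is therefore at most
\[
\int_0^v(1-u/v)^{B-1}\,du=v/B .
\]
The claim follows by the tower property.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:step}}]
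If $A=\emptyset$, both sides vanish. If $|\cA\setminus A|<B$, the right side is $1$ and the left side is at most $1$. Assume that neither case holds.

The variables $U_a:=\exp(-\epsilon(G(a)+p(a)))$ are independent, and $U_a$ is uniform on $(0,e^{-\epsilon G(a)})$. Ties have probability zero. Let $X:=\min_{a\in A}U_a$, and let $Y_1\le Y_2\le\cdots$ be the order statistics of $(U_a)_{a\notin A}$, which are independent of $X$. The distribution function of $X$ is
\[
F(u)=1-\prod_{a\in A}\max\big\{0,\,1-ue^{\epsilon G(a)}\big\},\qquad u\ge0 .
\]
A product of nonnegative, nonincreasing, convex functions has the same three properties. Hence $F$ is nondecreasing and concave on $[0,\infty)$.

The set $S$ meets $A$ exactly when $X<Y_B$, so $\P[S\cap A\ne\emptyset]=\E[F(Y_B)]$.

Let $\alpha$ and $\beta$ be the maxima of $G+p$ over $A$ and over $\cA\setminus A$, respectively. Then
\[
\max\{\alpha+1,\beta\}-\max\{\alpha,\beta\}=\int_0^1\one[\alpha+s>\beta]\,ds=\int_0^1\one[X<e^{\epsilon s}Y_1]\,ds .
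\]
Taking expectations,
\begin{align*}
\Phi_\epsilon(G+\one_A)-\Phi_\epsilon(G)&=\E\int_0^1F(e^{\epsilon s}Y_1)\,ds\\
&\le\E\Big[F\Big(\frac{e^\epsilon-1}{\epsilon}\,Y_1\Big)\Big]&&\text{(Jensen's inequality in $s$)}\\
&\le\E[F(BY_1)]&&(\epsilon\le\eta_B)\\
&\le\E\big[F(B\,\E[Y_1\mid Y_B])\big]&&\text{(Jensen's inequality given $Y_B$)}\\
&\le\E[F(Y_B)]&&\text{(Lemma \ref{lem:order}).}\qedhere
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Let $d_t$ be the law of the set of the $B$ largest coordinates of $G_{t-1}+p$, with $G_{t-1}$ held fixed. The function $\Phi_\epsilon$ is convex, so Lemmas \ref{lem:layers} and \ref{lem:step} give $\Phi_\epsilon(G_t)-\Phi_\epsilon(G_{t-1})\le\E_{S\sim d_t}[r_t(S)]$.

The maximum of $N$ independent standard exponential variables has mean $H_N$, so $\Phi_\epsilon(0)=H_N/\epsilon$. Also $\Phi_\epsilon(G)\ge\max_a\E[G(a)+p(a)]=\max_aG(a)+1/\epsilon$. Summing over the rounds shows that, for every reward sequence,
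\begin{equation}\label{eq:pathwise}
\max_aG_T(a)-\sum_{t=1}^T\E_{S\sim d_t}[r_t(S)]\le\frac{H_N-1}\epsilon .
\end{equation}
The noise $p_t$ is independent of the past and of $r_t$, even if the adversary is adaptive. Given these, $S_t$ has law $d_t$. Taking expectations in \eqref{eq:pathwise} proves the bound, and $H_N-1\le\ln N$ gives the last claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:stop}}]
Let $r_t:=\one_{\{a_t\}}$ for $t\le\tau$ and $r_t:=0$ for $t>\tau$. This sequence is independent of the algorithm's randomness, so the algorithm's average regret on it is at most its worst-case regret.

Both $S_t$ and the event $\{t\le\tau\}$ are determined by $a_1,\dots,a_{t-1}$ and the algorithm's randomness. Hence $\E[r_t(S_t)]=\frac BN\P[t\le\tau]$, and
\[
V_T(N,B)\ge\E\Big[\max_aG_{\min\{\tau,T\}}(a)\Big]-\frac BN\,\E[\min\{\tau,T\}].
\]
This is the claim when $\tau\le T$. In general, let $T\to\infty$ and apply monotone convergence to each term. The last statement is the case $\tau=1$.
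\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:drift}}]
Let $D:=W^2-\sum_aw_a^2=\sum_{a\ne b}w_aw_b$, where the last sum is over ordered pairs. Then $\Psi=5\ln W-2\ln D$. Raising $G(a)$ by one adds $\lambda w_a$ to $W$ and $2\lambda w_a(W-w_a)$ to $D$. It thus multiplies $W$ by $1+u_a$ and $D$ by $1+v_a$, where
\[
u_a:=\lambda q_a,\qquad v_a:=\frac{2\lambda q_a(1-q_a)}{1-\sum_bq_b^2}.
\]
Note that $\sum_au_a=\lambda$ and $\sum_av_a=2\lambda$. With $g(u):=u-\ln(1+u)=\int_0^u\frac{s}{1+s}\,ds$, the sum in the lemma equals
\[
\sum_a\big(5\ln(1+u_a)-2\ln(1+v_a)\big)=\lambda+\sum_a\big(2g(v_a)-5g(u_a)\big).
\]
We show that each term of the last sum is nonnegative. By \eqref{eq:etabounds} we have $\lambda>5/2$, so the hypothesis gives $u_a\le1/3$ and $q_a\le2/15$. Therefore $v_a\ge2(1-q_a)u_a\ge\kappa u_a$, where $\kappa:=26/15$. For $0\le s\le1/3$,
\[
\frac{\kappa^2(1+s)}{1+\kappa s}\ge\frac{4\kappa^2}{3+\kappa}=\frac{2704}{1065}>\frac52 .
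\]
It follows that $g(v_a)\ge g(\kappa u_a)=\int_0^{u_a}\frac{\kappa^2s}{1+\kappa s}\,ds\ge\frac52g(u_a)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Write $\eta=\eta_B$. If $N\le3e^\eta$, the claimed lower bound is nonpositive and follows from Lemma \ref{lem:stop}. So assume $N>3e^\eta>3\lambda$.

In the process of Lemma \ref{lem:stop}, let $\tau$ be the first time at which $q^*:=\max_aq_a$ exceeds $1/(3\lambda)$. Initially $q^*=1/N$, so $\tau\ge1$. Let $k:=\lceil\ln(N)/\eta\rceil$. From any state, with probability $N^{-k}$ the next $k$ draws all equal a given current leader, after which $q^*>1/2$. Hence $\E[\tau]<\infty$.

By Lemma \ref{lem:drift}, the process $\Psi(G_t)-\lambda t/N$ stopped at $\tau$ is a submartingale. Its increments are bounded, because each draw multiplies $W$ and $D$ by factors in $[1,e^\eta]$. Since $\Psi(0)\ge\ln N$ and $\lambda=B\eta$, optional stopping gives
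\begin{equation}\label{eq:optional}
\E[\Psi(G_\tau)]\ge\ln N+\eta\,\frac BN\,\E[\tau].
\end{equation}

Now consider the state at time $\tau$. The last draw raises the normalized weight of one arm from $q_a$ to
\[
\frac{q_a+u_a}{1+u_a}\le\frac{2/15+1/3}{4/3}=\frac7{20},
\]
and lowers all the others. So $q^*\in[\frac1{3\lambda},\frac7{20}]$. The function $q(1-q)^2$ is log-concave, so its minimum on this interval is at an endpoint. Since $\lambda>5/2$, the two endpoint values satisfy
\[
\frac1{3\lambda}\Big(1-\frac1{3\lambda}\Big)^2\ge\frac1{3\lambda}\Big(1-\frac2{3\lambda}\Big)\ge\frac1{3(1+\lambda)},
\qquad
\frac7{20}\Big(\frac{13}{20}\Big)^2>\frac2{21}>\frac1{3(1+\lambda)} .
\]
Thus $q^*(1-q^*)^2\ge e^{-\eta}/3$. Using $\sum_aq_a^2\le q^*$, we obtain
\[
\eta\max_aG_\tau(a)=\ln W+\ln q^*\ge\Psi(G_\tau)+\ln\big(q^*(1-q^*)^2\big)\ge\Psi(G_\tau)-\ln3-\eta .
\]
Together with \eqref{eq:optional} and Lemma \ref{lem:stop}, this gives $V_\infty\ge\ln(N/3)/\eta-1$.

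For the second claim, $H_N-\ln N$ is decreasing and $N\ge3$, so $H_N-1-\ln(N/3)\le H_3-1=5/6$. Now apply Theorem \ref{thm:upper} and $\eta>5/4$.
\end{proof}

\section{Section 3: Exact regret bounds for large budgets}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:sample}}]
The Schur--Horn theorem \citep{Horn54} states that if $x\in\mathbb R^N$ is majorized by $y\in\mathbb R^N$, then some real symmetric matrix has diagonal $x$ and eigenvalues $y$. Our $x$ is majorized by the vector with $B$ ones and $N-B$ zeros, so it is the diagonal of an orthogonal projection of rank $B$. Write this projection as $QQ^\top$, where $Q$ is $N\times B$ and $Q^\top Q=I$. The rows $v_a$ of $Q$ satisfy $\|v_a\|^2=x_a$ and $\sum_av_av_a^\top=I$.

Give each $B$-set $S$ the mass $\det(Q_S)^2$, where $Q_S$ consists of the rows in $S$. By the Cauchy--Binet formula, the total mass of the sets disjoint from $A$ is
\[
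\det\Big(\sum_{a\notin A}v_av_a^\top\Big)=\det\Big(I-\sum_{a\in A}v_av_a^\top\Big).
\]
For $A=\emptyset$ this equals $1$, so the masses form a distribution. For $A=\{a\}$ it equals $1-x_a$. In general the matrix is positive semidefinite with trace $B-\sum_{a\in A}x_a$, and the AM--GM inequality for its $B$ eigenvalues gives the bound.
\end{proof}

\begin{lemma}[Growth of $\phi$, for Lemma \ref{lem:invariant}]\label{lem:phi}
Suppose that $B<N\le B(B-1)$ and $y\le1-\theta$.
\begin{enumerate}
\item If $h\ge0$, then $\phi(y-h)\le e^{-h}\phi(y)$.
\item If $0\le s\le1-\phi(y)$, then $y+s\le1-\theta$ and $\phi(y+s)\le(1+(B-1)s)\,\phi(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of $\ln\phi$ is $1$ on $(-\infty,0)$ and $1/(\theta+y)\ge1$ on $(0,1-\theta]$. This proves part 1.

For part 2, we have $\phi(y)\ge\theta+y$ for all $y$, because $\theta e^y\ge\theta+\theta y\ge\theta+y$ when $y\le0$. So $y+s\le1-\theta$. Now put $\mu:=1/(B-1)$. The assumption on $N$ forces $B\ge3$ and $\mu\le\min\{\theta,1/2\}$. We bound $\phi(y+s)/\phi(y)$ by $1+s/\mu$ in three cases.

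If $y\ge0$, the ratio is $1+s/\phi(y)\le1+s/\mu$.

If $y+s\le0$, the ratio is $e^s\le1+2s\le1+s/\mu$, since $s\le1$.

If $y<0<y+s$, the ratio is $e^{-y}(1+(y+s)/\theta)\le e^{-y}(\mu+y+s)/\mu$. With $m:=1-e^y\in(0,1)$, it suffices to show that $(\mu+s)m\le-y$. We have $s\le1-\theta e^y\le1-\mu e^y$, so $\mu+s\le1+\mu m\le1+m/2$. Hence $(\mu+s)m\le m+m^2/2\le-\ln(1-m)=-y$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:invariant}}]
Write $z=z_{t-1}$ and $z'=z_t$. By \eqref{eq:layers}, the update for a general reward vector is a convex combination of the updates for its level sets. As $\cK$ is convex, we may assume that $r_t=\one_A$. Put $h:=\P_{S\sim d_t}[S\cap A\ne\emptyset]$ and $u:=\sum_{a\in A}x_a$.

For $a\notin A$ we have $z'(a)=z(a)-h$. For $a\in A$ we have $z'(a)=z(a)+1-h$, where $h\ge x_a\ge\phi(z(a))$. Lemma \ref{lem:phi} therefore gives $\max_az'(a)\le1-\theta$ and, since $\phi(z(a))\le x_a$,
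\[
\sum_a\phi(z'(a))\le u\big(1+(B-1)(1-h)\big)+(B-u)e^{-h}.
\]
The right side is at most $B$ if and only if
\begin{equation}\label{eq:need}
(B-1)(1-h)\,u\le(B-u)(1-e^{-h}).
\end{equation}
This is clear if $h=1$. Otherwise, Lemma \ref{lem:sample} gives $1-u/B\ge(1-h)^{1/B}>0$, and so $u/(B-u)\le(1-h)^{-1/B}-1$.

Let $\alpha:=1-1/B$. All nonconstant terms of the binomial series of $(1-h)^\alpha$ are nonpositive, so $(1-h)^\alpha\le1-\alpha h-\alpha(1-\alpha)h^2/2$. Using $(B-1)(1-\alpha)=\alpha$, we get
\[
\frac{(B-1)(1-h)\,u}{B-u}\le(B-1)\big((1-h)^\alpha-(1-h)\big)\le\alpha h-\frac{(\alpha h)^2}2\le1-e^{-\alpha h}\le1-e^{-h},
\]
which is \eqref{eq:need}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}}]
Let $N\le B(B-1)$. By Lemma \ref{lem:invariant} and induction, Algorithm \ref{alg:drm} is well defined and $z_T\in\cK$. Its expected regret is $\max_az_T(a)\le1-B/N$. Lemma \ref{lem:stop} gives the matching lower bound.

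Now let $N\ge3B^2$. In Lemma \ref{lem:stop}, let $\tau\le N+1$ be the first time at which some arm is drawn for the second time. Then $\max_aG_\tau(a)=2$. For $k\ge1$,
\[
\P[\tau>k]=\prod_{j=0}^{k-1}(1-j/N)\le e^{-(k-1)^2/(2N)},
\]
so $\E[\tau]\le2+\int_0^\infty e^{-y^2/(2N)}\,dy=2+\sqrt{\pi N/2}$. For $T>N$ it follows that
\[
V_T-\Big(1-\frac BN\Big)\ge1-\frac BN-B\sqrt{\frac\pi{2N}}\ge1-\frac16-\sqrt{\frac\pi6}>\frac1{10}.\qedhere
\]
\end{proof}

\section{Section 4: Regret bounds for every horizon}\label{app:horizon}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:order}}]
If $N\le B(B-1)$, the upper bound follows from Theorem \ref{thm:exact} and $L\ge1$. Otherwise $B/N\le B/(B^2-B+1)\le2/3$. Theorem \ref{thm:upper}, \eqref{eq:etabounds} and the trivial bound $V_T\le T$ then give $V_T\le L\le3(1-B/N)L$.

For the lower bound, let $k:=\min\{T,\lfloor\log_{2B}N\rfloor\}$, and note that $\log_BN\le2\log_{2B}N$. If $k=0$, then $L<2$ and the bound $V_T\ge1-B/N$ suffices.

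If $k\ge1$, then $k\ge L/4$. Label $(2B)^k$ of the arms by the words of length $k$ over an alphabet of $2B$ letters, and choose one word uniformly at random. In round $t\le k$, give reward $1$ to the labelled arms which agree with that word in position $t$. All other rewards are $0$. The chosen word earns $k$. Any $B$ arms show at most $B$ letters in position $t$, so every algorithm earns at most $k/2$ in expectation. Thus $V_T\ge k/2\ge L/8$.
\end{proof}

To prove Theorem \ref{thm:horizon}, we first choose the bias of the adversary. Write $\kl(\beta,\delta):=\beta\ln\frac\beta\delta+(1-\beta)\ln\frac{1-\beta}{1-\delta}$. From $\ln y\ge1-1/y$ we have
\begin{equation}\label{eq:kl}
\kl(\beta,\delta)\ge\beta\Big(\ln\frac\beta\delta-1+\frac\delta\beta\Big).
\end{equation}

\begin{lemma}\label{lem:saddle}
There exist $0<\delta<\beta<1$ such that
\[
T\,\kl(\beta,\delta)=\ln N,\qquad \frac\beta\delta\ge\max\Big\{\frac74,\sqrt B\Big\},\qquad \overline V_T\le T\beta-T\big(1-(1-\delta)^B\big).
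\]
\end{lemma}

\begin{proof}
For $\eta\ge\eta_B$, put $\ell:=e^\eta-1$ and $\sigma:=\ell/(B\eta)$. Then $\sigma\ge1$, with equality only at $\eta=\eta_B$. We have
\[
f_\eta'(\delta)=\frac{B\,(\sigma-\psi(\delta))}{1+\ell\delta},\qquad\text{where }\psi(\delta):=(1+\ell\delta)(1-\delta)^{B-1}.
\]
The function $\psi$ increases strictly from $\psi(0)=1$ up to the point $\delta_0:=(\ell-B+1)/(B\ell)\in(0,1/B)$, and then decreases strictly to $\psi(1)=0$. Since $f_\eta(0)=f_\eta(1)=0$ and $f_\eta'>0$ near $1$, the derivative is negative somewhere. So $\psi(\delta_0)>\sigma$, and there is a unique $\delta(\eta)\in[0,\delta_0)$ with $\psi(\delta(\eta))=\sigma$.

Thus $f_\eta$ increases strictly on $[0,\delta(\eta)]$, then decreases strictly, and then increases strictly to $f_\eta(1)=0$. It follows that $\delta(\eta)$ maximizes $f_\eta$ on $[0,1]$ and is the only maximizer in $[0,1/2]$. As the unique maximizer of a jointly continuous function over a compact set, it is continuous on $[\eta_B,\infty)$. Both $\delta(\eta)$ and $f_\eta(\delta(\eta))$ are zero at $\eta_B$ and positive for $\eta>\eta_B$.

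With $\delta=\delta(\eta)$, define
\[
\beta:=\frac{\delta e^\eta}{1+\ell\delta}<1,\qquad I(\eta):=\eta\beta-\ln(1+\ell\delta).
\]
The function $I$ is continuous, $I(\eta_B)=0$, and $I(\eta)=\kl(\beta,\delta)$ for $\eta>\eta_B$. For such $\eta$, the equation $\psi(\delta)=\sigma$ gives
\[
\frac\beta\delta=\frac\eta{1-e^{-\eta}}\cdot B(1-\delta)^{B-1}.
\]
The first factor is increasing in $\eta$, is at least $\eta$, and equals $\eta_2+1/2>7/4$ at $\eta_2$. The second is at least $B(1-1/B)^{B-1}\ge\max\{1,B/e\}\ge\sqrt{B/e}$. Since $7/4>\sqrt e$, we get $\beta/\delta\ge\max\{7/4,\sqrt B,\eta\}$.

As $\eta\to\infty$ we have $1-\beta\le1/(1+\ell\delta)\le1/\sigma\to0$ and $\beta/\delta\to\infty$, so $I(\eta)\to\infty$ by \eqref{eq:kl}. We may therefore choose $\eta>\eta_B$ with $TI(\eta)=\ln N$. For this $\eta$,
\[
\overline V_T\le\frac{TI(\eta)}\eta+Tf_\eta(\delta)=T\beta-T\big(1-(1-\delta)^B\big).\qedhere
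\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:horizon}}]
\emph{Upper bound.} Fix $\eta>0$ and let $\Phi(G):=\frac1\eta\ln\sum_ae^{\eta G(a)}$. In round $t$, draw $B$ independent arms with probabilities proportional to $e^{\eta G_{t-1}(a)}$, and pad them to a set of size $B$. If $A$ has probability $\delta$ under one draw, then the set meets $A$ with probability at least $1-(1-\delta)^B$, while
\[
\Phi(G_{t-1}+\one_A)-\Phi(G_{t-1})=\tfrac1\eta\ln\big(1+(e^\eta-1)\delta\big).
\]
So Lemma \ref{lem:layers} applies with $\gamma=\max_\delta f_\eta(\delta)$. Summing over $t$, and using $\Phi(0)=\ln(N)/\eta$ and $\Phi(G)\ge\max_aG(a)$, gives $V_T\le\ln(N)/\eta+T\gamma$. Now take the infimum over $\eta$.

\emph{Lower bound.} Take $\delta$ and $\beta$ from Lemma \ref{lem:saddle}, and put $m:=T\beta<T$. The ratio $(1-1/y)/\ln y$ is decreasing for $y>1$ and is below $4/5$ at $y=7/4$. So \eqref{eq:kl} gives $\ln N\ge\frac m5\ln(\beta/\delta)\ge\frac m{10}\ln B$. Hence $m\le10L$.

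Let all rewards be independent Bernoulli$(\delta)$ variables. Every algorithm earns $T(1-(1-\delta)^B)$ in expectation. The best arm earns $Z$, the maximum of $N$ independent $\mathrm{Bin}(T,\delta)$ variables. By Lemma \ref{lem:saddle},
\[
\overline V_T-V_T\le m-\E[Z].
\]
If $m<200$ we are done. Otherwise let $j:=\lfloor m-6\ln m\rfloor$, so that $4m/5\le j<T$. For $y\in[4\beta/5,\beta]$ we have $y/\delta\ge7/5$, and so
\[
\frac{\partial}{\partial y}\kl(y,\delta)=\ln\frac{y(1-\delta)}{\delta(1-y)}\ge\ln\frac75>\frac13 .
\]
It follows that $T\,\kl(j/T,\delta)\le\ln N-(m-j)/3\le\ln N-2\ln m$.

We use the standard estimate
\[
\binom Tj\Big(\frac jT\Big)^j\Big(1-\frac jT\Big)^{T-j}\ge\frac1{\sqrt{8j(1-j/T)}}\qquad(0<j<T)
\]
\citep[Lemma 17.5.1]{CT06}. It gives
\[
\P[\mathrm{Bin}(T,\delta)=j]\ge\frac{e^{-T\,\kl(j/T,\delta)}}{\sqrt{8j}}\ge\frac{m^2}{N\sqrt{8m}}\ge\frac mN .
\]
Therefore $\P[Z<j]\le(1-m/N)^N\le e^{-m}$, and $\E[Z]\ge j(1-e^{-m})\ge j-1\ge m-6\ln m-2$. Since $m\le10L$, this proves the lower bound.

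Finally, $L\ge2$ implies $N\ge B^2\ge2B$, and then $V_T\ge L/16$ by Proposition \ref{prop:order}. The error term is therefore $o(V_T)$ as $L\to\infty$.
\end{proof}

\section{Section 5: Connections to other problems}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:osfm}}]
Let $S^*$ be an optimal schedule of length $B'$, and put $\Delta_i:=\mathrm{OPT}(B')-\E\sum_tf_t(P_{t,i})$. The two properties of a job give
\[
f_t(S^*)\le f_t(P_{t,i-1}\oplus S^*)\le f_t(P_{t,i-1})+\sum_{a\in S^*}r_{t,i}(a),
\]
where arms are counted with multiplicity. Hence $\Delta_{i-1}\le B'\,\E[\max_a\sum_tr_{t,i}(a)]$.

The rewards $r_{t,i}$ lie in $[0,1]$, and they are fixed once we condition on the noise of copies $1,\dots,i-1$. Applying Theorem \ref{thm:upper} to copy $i$ gives
\[
\Delta_{i-1}-\Delta_i\ge\frac{\Delta_{i-1}}{B'}-\frac{\ln N}{\eta_{\tilde B}} .
\]
Iterating from $\Delta_0\le\mathrm{OPT}(B')$ yields $\Delta_K\le e^{-K/B'}\mathrm{OPT}(B')+B'\ln(N)/\eta_{\tilde B}$. The schedule played in round $t$ contains $P_{t,K}$ as a subsequence, so its value is at least $f_t(P_{t,K})$.
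\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:lp}}]
Run \textbf{FPML}$(B,\eta_B)$ on the $n$ constraints for $T:=\lceil2\rho\ln(n)/(\eta_B\zeta)\rceil$ rounds, and pass its distribution $d_t$ to the oracle in round $t$. A feasible point satisfies the oracle's first inequality for every distribution, so a negative answer proves infeasibility.

Otherwise let $x_t$ be the point returned, and feed back the costs $c_t(i):=(M_ix_t-b_i+\rho)/(2\rho)\in[0,1]$. By \eqref{eq:pathwise}, for every constraint $j$,
\[
0\le\sum_{t=1}^T\E_{S\sim d_t}\Big[\min_{i\in S}(M_ix_t-b_i)\Big]\le\sum_{t=1}^T(M_jx_t-b_j)+\frac{2\rho\ln n}{\eta_B}.
\]
The average $x:=\frac1T\sum_tx_t$ lies in $P$ and satisfies $M_jx\ge b_j-\zeta$ for all $j$.
\end{proof}

\end{document}
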